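# Sharp Design Conditions for Local Polynomial Regression Estimation of Finite Population Totals under Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ridge-adjusted local polynomial regression estimator of Kim, Breidt and Opsomer for a population of $M$ clusters. Its design mean squared error has been stated to equal that of a difference estimator asymptotically, under conditions on inclusion probabilities up to order four. We show that this is false for every degree $q\ge1$. There are designs with exactly the inclusion probabilities of simple random sampling up to order five for which the mean squared error is at least of order $M^2$, whereas the stated approximation is $O(M)$. We then determine what is needed, assuming bounded data, a nonvanishing sampling fraction, a regular covariate density and kernel, and a bandwidth $h$ with $Mh^2\to\infty$. With the published ridge $\delta M^{-2}$, conditions up to order eight suffice, and agreement with simple random sampling up to order seven does not. Under the original fourth-order conditions, a ridge $\delta M^{-\gamma}$ with $0\le\gamma\le2$ works for all such designs and bandwidths exactly when $\gamma\le1/(2q)$. For noninformative designs and smooth mean functions, we obtain matching bounds on the worst anticipated excess at every order from four on.

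**Keywords:** Higher-order inclusion probabilities, model-assisted estimation, ridge adjustment, cluster sampling.

## 1 Introduction

Model-assisted survey estimators are usually justified by comparison with a difference estimator, in which the regression is fitted to the whole population. The comparison is meant to cover many designs at once, so the design is restricted only through its inclusion probabilities up to some fixed order. It is then natural to ask which order is required.

Breidt and Opsomer (2000) introduced the local polynomial regression estimator and used conditions up to order four. Kim, Breidt, and Opsomer (2009), referred to below as KBO, carried the estimator over to two-stage sampling. Both papers add a small ridge to each local fit, so that it exists for every sample. Both state, as their Theorem 2, that the design mean squared error is asymptotically the variance of the difference estimator. Somé and Dimzouré (2026) state a version for a wider class of kernels. An, Dagdoug, Haziza, and Tillé (2026) obtain equivalence in probability for general learners by passing to cross-fitted estimators.

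The instability of local fits is well known outside survey sampling. Seifert and Gasser (1996) showed that sparse windows can give the local linear smoother infinite unconditional variance. Hall and Marron (1997) found necessary and sufficient conditions on the ridge for the classical mean squared error formula. These results concern independent observations, for which a nearly empty window is exponentially unlikely. Under limited independence, an extreme configuration can have polynomially small probability (Peled, Yadin, and Yehudayoff, 2011; Benjamini, Gurel-Gurevich, and Peled, 2012). In survey sampling, Chen (2026) showed that inclusion probabilities up to order two do not determine the limit law of the Horvitz-Thompson estimator, although they do determine its variance.

In this paper, we show that sparse windows and limited independence together invalidate the mean squared error formula for degree $q\ge1$, including its single-stage version. Under the regularity conditions of Appendix A, we find the order of inclusion probabilities and the size of ridge at which the formula becomes true. The counterexamples are built for the purpose: they mark the limits of the assumptions, and are not designs in practical use. For simple random sampling, our upper bounds confirm the formula.

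Sections 1.1 and 1.2 define the design conditions and the estimator. Section 2.1 states the results for noninformative designs, and Section 2.2 those for arbitrary designs. Section 3 constructs the counterexamples. The assumptions and the remaining proofs are in the Appendices.

### 1.1 Two-stage design and inclusion conditions

Let $C=\{1,\dots,M\}$ be a population of clusters with totals $t_i$ and known scalar covariates $x_i$. The target is $t_y=\sum_{i\in C}t_i$. A first-stage sample $s$ of fixed size $m$ has indicators $I_i$ and inclusion probabilities $\pi_i$, and we put $\zeta_i=I_i/\pi_i-1$. The second stage supplies unbiased estimators $\hat t_i$ of the $t_i$. Single-stage sampling is the case $\hat t_i=t_i$.

We write $E_p$ for expectation over both stages and $E_{II}$ for expectation over the second. Expectation under the model $t_i=\mu(x_i)+\varepsilon_i$, given the $x_i$, is $E_\xi$. Limits are as $M\to\infty$, and "design" means a sequence of designs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constant factors for large $M$, and $c,c'$ denote positive constants.

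A first-stage design satisfies **condition $D_r$** if $\min_i\pi_i\gtrsim1$ and
$$
\max_{A\subset C,\ |A|=k}\Big|E_p\prod_{i\in A}(I_i-\pi_i)\Big|\lesssim M^{-\lceil k/2\rceil},\qquad k=2,\dots,r. \tag{1}
$$
For large $M$, condition $D_4$ is equivalent to KBO's assumptions A6–A7. The cases $k=2,3,4$ of (1) appear there. Their other requirements follow by expanding products and using
$$
(I_i-\pi_i)^2=(1-2\pi_i)(I_i-\pi_i)+\pi_i(1-\pi_i). \tag{2}
$$

Simple random sampling without replacement (SRS) satisfies every $D_r$. To see this, let $c_k$ be the expectation in (1), and multiply the product by $\sum_i(I_i-\pi_i)=0$. By (2),
$$
(M-k)c_{k+1}=-k\{(1-2\pi_1)c_k+\pi_1(1-\pi_1)c_{k-1}\},
$$
and (1) follows by induction from $c_0=1$, $c_1=0$.

A design *agrees with SRS to order $r$* if all its inclusion probabilities up to order $r$ equal those of SRS of size $m$. Such a design satisfies $D_r$. A design is *noninformative* if it depends on the population only through the $x_i$.

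### 1.2 Adjusted Local Polynomial Regression Estimator

Fix a degree $q$ and a kernel $K$. Let $h=h_M$ be the bandwidth and $\rho=\rho_M$ the ridge. Let $\mathbf X_{si}$ have rows $(1,x_j-x_i,\dots,(x_j-x_i)^q)$ for $j\in s$, and let $\mathbf W_{si}=\mathrm{diag}\{K((x_j-x_i)/h)/(\pi_jh)\}_{j\in s}$. The estimator is
$$
\tilde t_y=\sum_{i\in s}\frac{\hat t_i-\hat\mu_i}{\pi_i}+\sum_{i\in C}\hat\mu_i,\qquad
\hat\mu_i=\mathbf e_1'(\mathbf X_{si}'\mathbf W_{si}\mathbf X_{si}+\rho\mathbf I)^{-1}\mathbf X_{si}'\mathbf W_{si}\hat{\mathbf t}_s .
$$
KBO's equations (11)–(12) take $\rho=\delta/M^2$ with $\delta>0$ fixed. Adding their ridge after normalizing the local sums by $M$ would give $\rho=\delta/M$. We cover both choices.

Throughout,
$$
n=Mh,\qquad \tau=h\rho .
$$
Then $\hat\mu_i=P(x_i)$, where $P(x)=\sum_{l=0}^q\beta_l(x-x_i)^l$ minimizes
$$
\sum_{j\in s}a_j\{\hat t_j-P(x_j)\}^2+\tau|\boldsymbol\beta|^2,\qquad a_j=\frac1{\pi_j}K\Big(\frac{x_j-x_i}h\Big). \tag{3}
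$$

Let $\mu_i$ be the unadjusted fit to the whole population. Let $t_y^*$ be the difference estimator, obtained by replacing $\hat\mu_i$ with $\mu_i$ in $\tilde t_y$. Under $D_2$, both $t_y^*$ and the Horvitz-Thompson estimator have variance $O(M)$. Our object of study is the *excess*
$$
\Delta=M^{-1}\big\{E_p(\tilde t_y-t_y)^2-\mathrm{Var}_p(t_y^*)\big\}.
$$
Theorem 2 of KBO is the assertion that $\Delta\to0$ with $\xi$-probability one.

Chernoff's bound on a grid and the Borel–Cantelli lemma show that, almost surely for large $M$,
$$
\#\{i:x_i\in J\}\asymp M|J|\quad\text{for all intervals } J\subset[a_x,b_x]\text{ with }|J|\ge(\log M)^2/M, \tag{4}
$$
where $[a_x,b_x]$ is the support of the covariate. All statements below are for almost every sequence of covariates.

## 2 Properties

### 2.1 Noninformative Designs

The worst excess permitted by conditions of order $r$ is governed by
$$
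\Gamma_r=\frac h\rho\,(Mh)^{1-\lfloor r/2\rfloor}.
$$

**Theorem 1** *Under B1–B5 in Appendix A, let $q\ge1$ and $r\ge4$. There is a noninformative design, agreeing with SRS to order $r$, such that*
$$
M^{-1}E_p(\tilde t_y-t_y)^2\ge c\,\Gamma_r-o(1)\quad\text{with }\xi\text{-probability one.}
$$
*If $Mh^2\to\infty$, this design also satisfies $\Delta\ge c\,\Gamma_r-o(1)$ with $\xi$-probability one, and $E_\xi\Delta\ge c\,\Gamma_r-o(1)$.*

The design does not depend on the study variable, and the conclusion holds even when $\mu$ is constant. The next result shows that the bound is sharp.

**Theorem 2** *Under B1–B5, let $Mh^2\to\infty$ and $r\ge4$, and let $\mu$ have $q$ continuous derivatives. For every noninformative design satisfying $D_r$,*
$$
-o(1)\le E_\xi\Delta\le c'\,\Gamma_r+o(1).
$$

| Order $r$ | $\rho=\delta/M^2$ | $\rho=\delta/M$ |
|---|---|---|
| 4 or 5 | $M$ | $1$ |
| 6 or 7 | $1/h$ | $1/(Mh)$ |
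| 8 or 9 | $1/(Mh^2)$ | $1/(Mh)^2$ |

Table 1: Values of $\delta\,\Gamma_r$.

As an example, take uniform covariates, constant $\mu$, bounded nondegenerate iid errors, the Epanechnikov kernel, $q=1$, $h=M^{-1/5}$, and completely enumerated clusters of bounded size. The design of Theorem 1 with $r=5$ then meets all of KBO's assumptions A1–A9. Yet with their ridge,
$$
\liminf_{M\to\infty}E_p\Big(\frac{\tilde t_y-t_y}M\Big)^2>0 ,
$$
so $\tilde t_y/M$ is not even consistent in mean square. With $\rho=\delta/M$, the excess is still bounded away from zero.

The failure comes from rare samples. Lemma 4 shows that $\tilde t_y-t_y^*=o(M^{1/2})$ in design probability under $D_4$ when $Mh^2\to\infty$. Design consistency and limit distributions are therefore unaffected.

### 2.2 Arbitrary Designs

KBO require only continuity of $\mu$. Their assumptions also allow the design to depend on the $t_i$, as it may through cluster sizes. Order eight suffices in this generality.

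**Theorem 3** *Under B1–B5, let $Mh^2\to\infty$. With $\xi$-probability one, $\Delta\to0$ for every design satisfying $D_8$. If $q=0$, then $D_4$ is enough.*

**Corollary 1** *Under B1–B5, let $q\ge1$, $\rho=\delta/M^2$ and $Mh^2\to\infty$. With $\xi$-probability one, $\Delta\to0$ for every design satisfying $D_r$ if and only if $r\ge8$.*

Theorem 3 drops the factor $\log\log M$ from KBO's bandwidth condition. Little more can be gained at order eight with their ridge: when $q\geq1$ and $Mh^2\to0$ within the range B4, Theorem 1 gives a design with $\Delta\to\infty$.

The other possible repair keeps $D_4$ and enlarges the ridge. Define
$$
L_*=\max_{0\le l\le q}\big(Mh^{2l}/\rho\big)^{l/(2l+1)} .
$$

**Theorem 4** *Under B1–B5, let $Mh^2\to\infty$ and $\rho\gtrsim1/M$. With $\xi$-probability one:*

*(a) every design satisfying $D_4$ has $-o(1)\le\Delta\le c'L_*^2/(Mh)+o(1)$;*

*(b) some design, depending on the $t_i$ and agreeing with SRS to order five, has $\Delta\ge cL_*^2/(Mh)-o(1)$.*

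For local linear regression with $\rho=\delta/M$, the worst excess is thus of order $(Mh)^{1/3}$.

**Corollary 2** *Under B1–B5, let $q\ge1$ and $\rho=\delta M^{-\gamma}$ with $0\le\gamma\le2$. Consider all bandwidths with $Mh^2\to\infty$ and all designs satisfying $D_4$.*

*(a) The limit $\Delta\to0$ holds with $\xi$-probability one in every such case if and only if $\gamma\le1/(2q)$.*

*(b) If $\mu$ has $q$ continuous derivatives, $E_\xi\Delta\to0$ holds in every noninformative case if and only if $\gamma<1$.*

In particular, replacing $\delta/M^2$ by a constant $\delta$ restores the formula for every degree. The estimator keeps a single set of weights for all study variables.

## 3 Example: Designs with Rare Sparse Windows

The idea is to leave two sampled clusters, about $\sqrt\tau$ apart, alone in a kernel window. The fitted slope is then of order $\tau^{-1/2}$, and it is extrapolated over a distance $h$ to about $n$ clusters. The errors on the two sides of the pair could cancel, so we also sample a few clusters on one side to hold the fit down there.

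We first show how much probability a prescribed sample can receive. The reduction to a moment problem in one variable is adapted from Benjamini, Gurel-Gurevich, and Peled (2012) and Peled, Yadin, and Yehudayoff (2011), who obtain the same order for Bernoulli variables.

**Lemma 1** *Fix an integer $d\ge1$ and $\alpha\in(0,1/2)$. There is $c_0>0$ such that the following holds for large $N$. Let $s^*$ be a subset of size $m'\in[\alpha N,(1-\alpha)N]$ of a set of size $N$, and let $0\le\epsilon\le c_0N^{-d}$. Then some design of size $m'$ agrees with SRS to order $2d+1$ and selects $s^*$ with probability at least $\epsilon$.*

*Proof.* Under SRS, $J=|s\setminus s^*|$ is hypergeometric. Let $Z$ be its standardized version, with law $P_Z$. The extreme values of $Z$ satisfy $-z_-\asymp z_+\asymp\sqrt N$, and $Z=z_-$ exactly when $s=s^*$.

Let $\sigma$ put mass $\epsilon$ at $z_-$ and mass $\epsilon|z_-/z_+|^{2d+1}$ at $z_+$. Its moment of order $2d+1$ is zero, and its lower moments are $O(\epsilon N^d)$.

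The variable $Z$ is asymptotically standard normal along every admissible sequence $m'$ (Hájek, 1960). Hence the matrix $[E\,Z^{a+b}1_{\{|Z|\le1\}}]_{a,b=0}^{2d+1}$ has a bounded inverse. There is therefore a polynomial $\psi$ of degree at most $2d+1$, with coefficients $O(\epsilon N^d)$, such that
$$
E\big[Z^a\psi(Z)1_{\{|Z|\le1\}}\big]=\int z^a\,d\sigma,\qquad a=0,\dots,2d+1 .
$$
For small $c_0$, we have $|\psi|\le1$ on $[-1,1]$. Then $\sigma+(1-\psi1_{[-1,1]})P_Z$ is a probability law with the same first $2d+1$ moments as $P_Z$.

Draw $Z$ from this law, and then draw $s$ uniformly given $Z$. If $A$ has $a$ members in $s^*$ and $b$ outside it, then, in falling factorials,
$$
\Pr(A\subset s\mid J)=\frac{(m'-J)_a}{(m')_a}\,\frac{(J)_b}{(N-m')_b}.
$$
This is a polynomial of degree $|A|$ in $Z$. Its mean is therefore the same as under SRS when $|A|\le2d+1$. ∎

Now let $d=\lfloor r/2\rfloor\ge2$ and $\alpha=\min(\pi,1-\pi)/2$, where $\pi=\lim m/M$. Place in $[a_x,b_x]$ as many disjoint intervals of length $Hh$ as possible, and call them *blocks*. The *core* of a block with center $z$ is $[z-3h,z+3h]$. By (4), the constant $H$ can be chosen so that each core holds at most a fraction $\alpha$ of its block's clusters.

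For each block, we will specify a family $\mathcal T$ of sets of clusters. The sets have a common size $k=o(n)$ and lie in $[z,z+h/\log M]$. Let $T_0$ consist of the $k$ clusters nearest to $z-h/2$; by (4), they lie within $o(h)$ of that point. The design has three steps.

1. Draw an SRS of size $m$. If the sampled fraction of some block is outside $[\alpha,1-\alpha]$, keep this sample and stop.
2. Otherwise, independently in each block, choose $T$ uniformly from $\mathcal T$. Complete $T\cup T_0$ to a set $s^*$ whose size is the block's sample count. Use for this a set of the block's clusters that lies outside the core and does not depend on $T$.
3. Independently in each block, redraw the sample from the design of Lemma 1, with the common value $\epsilon=cn^{-d}$. Represent that design as a mixture which takes $s^*$ with probability exactly $\epsilon$. When this component is chosen, call the block *exceptional*.

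Given the block counts, SRS is independent and uniform within blocks and within the leftover clusters. The new design therefore agrees with SRS to order $2d+1\ge r$.

Step 1 stops with probability $o(1)$, by the inequality of Hoeffding (1963) for sampling without replacement. Let $\mathcal E$ be the event that exactly one block is exceptional. Since $h^{-1}n^{-2}\to0$ by B4,
$$
\Pr(\mathcal E)\asymp h^{-1}n^{-d}\to0 .
$$

By linearity, $\check t=E_{II}\tilde t_y$ is the estimator computed from the true $t_i$. Condition on $\mathcal E$, on the exceptional block, on the counts and on the sample outside that block. The block's set $T$ is then still uniform on $\mathcal T$. If the conditional variance of $\check t$ is always $\gtrsim n^2L^2$, Jensen's inequality gives
$$
E_p\big[(\tilde t_y-t_y)^21_{\mathcal E}\big]\gtrsim h^{-1}n^{-d}\,n^2L^2=ML^2n^{1-d}. \tag{5}
$$
Appendix B.4 chooses $\mathcal T$ to obtain $L^2=h/\rho$ for Theorem 1, and $L=L_*$ for Theorem 4.

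## A Appendix: Assumptions

Assumptions B1–B3 and B5 add boundedness and positivity requirements to the corresponding assumptions of KBO. Assumption B4 allows more bandwidths and ridges than theirs.

- **B1** *The function $\mu$ is continuous. Given the $x_i$, the errors $\varepsilon_i$ are independent and uniformly bounded, with mean zero and variances bounded away from zero.*
- **B2** *The $x_i$ are iid on a compact interval $[a_x,b_x]$, with a density bounded away from zero and infinity.*
- **B3** *The kernel $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.*
- **B4** *The sequences $m,h,\rho$ are nonrandom, with $m/M\to\pi\in(0,1)$, $M^{-3/5}\lesssim h\to0$, and $M^{-2}\lesssim\rho=o(M)$.*
- **B5** *The second stage is invariant and independent: given the population, the $\hat t_i$, $i\in C$, may be taken independent of one another and of $s$. They are unbiased and uniformly bounded.*

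## B Appendix: Proofs

### B.1 Moments of polynomials

Every function of $(I_1,\dots,I_M)\in\{0,1\}^M$ has a unique expansion $F=\sum_AF_A\prod_{i\in A}(I_i-\pi_i)$. Put $\|F\|^2=\sum_AF_A^2$. The first part of the next lemma is a variant of the inequality of Bonami (1970).

**Lemma 2** *For polynomials of bounded degree, $\|FG\|\lesssim\|F\|\|G\|$. Under $D_r$, $|E_pF|\lesssim\|F\|$ whenever $\deg F\le r$.*

*Proof.* By (2),
$$
|(FG)_A|\le\sum_{A_1,A_2,A_3}\ \sum_{U\cap A=\emptyset}|F_{A_1\cup A_3\cup U}|\,|G_{A_2\cup A_3\cup U}|,
$$
where the outer sum is over the boundedly many ordered partitions of $A$. Square, apply Cauchy–Schwarz to both sums, and sum over $A$. Each product $F_{A'}^2G_{A''}^2$ appears a bounded number of times, which proves the first claim. The second follows from Cauchy–Schwarz and (1), because there are at most $M^k$ sets of size $k$. ∎

### B.2 Bounds valid for every sample

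In (3), let $W=\sum_{j\in s}a_j$, and write $\hat\mu_i=\sum_{j\in s}w_{ij}\hat t_j$. Let $\mathcal N(g)$ be the largest number of the $x_i$ in a closed interval of length $g$.

**Lemma 3** *If $\min_i\pi_i\gtrsim1$, the following bounds hold uniformly over $i$ and over all samples.*

*(a) $\sum_{j\in s}a_jP(x_j)^2+\tau|\boldsymbol\beta|^2\lesssim W$, and $|\hat\mu_i|\lesssim1+h(W/\tau)^{1/2}$.*

*(b) For any positive $g_1,\dots,g_q$,*
$$
|\hat\mu_i|\lesssim1+\sum_{l=1}^qh^l\big[g_l^{-l}+\{\mathcal N(g_l)/\tau\}^{1/2}\big].
$$

*(c) $\sum_jw_{ij}^2\lesssim1+h/\rho$.*

*(d) If $\mu$ has $q$ continuous derivatives, then $|\sum_jw_{ij}\mu(x_j)|\lesssim1$.*

*Proof.* If $W=0$ the fit is zero, so assume $W>0$.

(a) By the normal equations, the left side of the first bound equals $\sum a_j\hat t_jP(x_j)$. Cauchy–Schwarz then shows that it is at most $\sum a_j\hat t_j^2\lesssim W$. Hence $|P|\lesssim1$ at some point of the window. Across the window, $P$ varies by $O(h|\boldsymbol\beta|)$.

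(b) The case $q=0$ is immediate. For $q\ge1$ and a large constant $c'$, part (a) shows that the part of the window where $|P|\le c'$ carries at least half the weight $W$. This set is a union of at most $q$ intervals. One of them, of length $g$ say, carries weight at least $W/(2q)$, so $W\lesssim\mathcal N(g)$.

At a point of that interval, Markov's inequality for polynomials and part (a) give
$$
|P^{(l)}|\lesssim\min\big[g^{-l},\{\mathcal N(g)/\tau\}^{1/2}\big].
$$
Use the first entry if $g\ge g_l$ and the second otherwise, and expand $P(x_i)$ about that point.

(c) Let $\mathbf G=h\mathbf X_{si}'\mathbf W_{si}\mathbf X_{si}+\tau\mathbf I$, $\boldsymbol\theta=\mathbf G^{-1}\mathbf e_1$ and $Q(x)=\sum_l\theta_l(x-x_i)^l$. Then $w_{ij}=a_jQ(x_j)$, and
$$
\theta_0=\sum_ja_jQ(x_j)^2+\tau|\boldsymbol\theta|^2,\qquad \sum_jw_{ij}+\tau\theta_0=1 .
$$
The first identity gives $\sum_jw_{ij}^2\lesssim\theta_0$. This proves the claim if $\theta_0\le4h^2/\tau=4h/\rho$. Otherwise $|Q-\theta_0|\le2h(\theta_0/\tau)^{1/2}<\theta_0$ on the window. The weights are then nonnegative with sum at most one.

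(d) Consider an unpenalized weighted least squares fit to the values $\mu(x_j)$, with coefficient vector $\boldsymbol\beta^o$. If at most $q$ points have positive weight, take the interpolant of lowest degree. Otherwise, Cramer's rule and the Cauchy–Binet formula express the fit as a convex combination of the interpolants on subsets of $q+1$ points (Jacobi's representation).

Divided differences of $\mu$ up to order $q$ are bounded, so Newton's formula gives $|\boldsymbol\beta^o|\lesssim1$ in both cases. The penalized coefficient vector is $\mathbf G^{-1}(\mathbf G-\tau\mathbf I)\boldsymbol\beta^o$, whose norm is no larger. ∎

### B.3 Upper bounds

Divide $[a_x,b_x]$ into equal *bins* of length between $h/4$ and $h/2$. Call a bin *depleted* if the sum of $I_i/\pi_i$ over it is at most half its number of clusters. Let $B$ be the number of depleted bins, and put
$$
R=\sum_{i\text{ in depleted bins}}\zeta_i\hat\mu_i,\qquad X=t_y^*-t_y .
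$$

**Lemma 4** *Assume B1–B5, $D_4$ and $Mh^2\to\infty$.*

*(a) Under $D_{2d}$, $E_pB\lesssim h^{-1}n^{-d}$. If $d$ is even, also $E_pB^2\lesssim h^{-1}n^{-d}$.*

*(b) With $\xi$-probability one, $\tilde t_y-t_y=X-R+Y$ with $E_pY^2=o(M)$, and*
$$
\tfrac12M^{-1}E_pR^2-o(1)\le\Delta\le\tfrac32M^{-1}E_pR^2+o(1). \tag{6}
$$
*For any events $\mathcal E$ with $\Pr(\mathcal E)\to0$,*
$$
\Delta\ge\tfrac16M^{-1}E_p\big[(\tilde t_y-t_y)^21_{\mathcal E}\big]-o(1). \tag{7}
$$
*The null set does not depend on the design. The $o(1)$ terms are bounded, so for noninformative designs they also vanish in $\xi$-mean.*

*Proof.* (a) For a bin $b$, let $Z_b=n^{-1/2}\sum_{i\in b}\zeta_i$. Then $\|Z_b\|\lesssim1$, and $|Z_b|\gtrsim\sqrt n$ if $b$ is depleted. Lemma 2 gives $E_pZ_b^{2d}\lesssim1$, which proves the first bound.

For even $d$, let $S=\sum_bZ_b^d$. Its constant coefficient is $S_\emptyset=O(1/h)=o(n)$. Different bins involve different indicators, so $\|S-S_\emptyset\|^2\lesssim1/h$. When $B\ge1$, we have $S-S_\emptyset\gtrsim Bn^{d/2}$. Hence
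$$
n^dE_pB^2\lesssim E_p(S-S_\emptyset)^2\lesssim1/h .
$$

(b) Let $\mathbf x_{ij}$ be the vector of powers $0,\dots,q$ of $(x_j-x_i)/h$, and let $K_{ij}=K((x_j-x_i)/h)$. Define
$$
\mathbf A_i=\frac1n\sum_{j\in C}K_{ij}\mathbf x_{ij}\mathbf x_{ij}',\qquad
\hat{\mathbf A}_i=\frac1n\sum_{j\in s}\frac{K_{ij}}{\pi_j}\mathbf x_{ij}\mathbf x_{ij}',\qquad
\boldsymbol\Lambda=\frac\rho M\,\mathrm{diag}(1,h^{-2},\dots,h^{-2q}).
$$

We first bound these matrices below. For a polynomial with unit coefficient vector, the subset of $[-1,1]$ where its absolute value is at most $\eta<1$ consists of at most $q$ intervals. By Markov's inequality, their lengths tend to zero with $\eta$, uniformly in the polynomial. By (4), they account for an arbitrarily small multiple of $n$ of the points $(x_j-x_i)/h$. On the other hand, $K_{ij}\gtrsim1$ throughout the bin of $i$. That bin contains $\gtrsim n$ clusters, and $\gtrsim n$ sampled clusters unless it is depleted. Thus $\mathbf A_i$ has eigenvalues $\gtrsim1$ for all $i$, and so does $\hat{\mathbf A}_i$ outside depleted bins.

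Next set
$$
\mathbf b_i=(\mathbf A_i+\boldsymbol\Lambda)^{-1}\frac1n\sum_{j\in C}K_{ij}\mathbf x_{ij}\hat t_j,\qquad
\mathbf g_i=\frac1n\sum_{j\in C}\zeta_jK_{ij}\mathbf x_{ij}(\hat t_j-\mathbf x_{ij}'\mathbf b_i),
$$
and let $\bar\mu_i=\mathbf e_1'\mathbf b_i$ and $\ell_i=\mathbf e_1'(\mathbf A_i+\boldsymbol\Lambda)^{-1}\mathbf g_i$. All four quantities are bounded. The normal equations give
$$
\hat\mu_i-\bar\mu_i=\mathbf e_1'(\hat{\mathbf A}_i+\boldsymbol\Lambda)^{-1}\mathbf g_i .
$$
Outside depleted bins, this equals $\ell_i+O(|\hat{\mathbf A}_i-\mathbf A_i||\mathbf g_i|)$. Since $\tilde t_y-t_y^*=-\sum_i\zeta_i(\hat\mu_i-\mu_i)$,
$$
|Y|\lesssim\Big|\sum_{i\in C}\zeta_i(\bar\mu_i-\mu_i)\Big|+\Big|\sum_{i\in C}\zeta_i\ell_i\Big|+\sum_{i\in C}|\hat{\mathbf A}_i-\mathbf A_i||\mathbf g_i|+nB .
$$
We bound the four terms in turn, applying Lemma 2 conditionally on the $\hat t_j$.

- Both $\mu_i$ and $\bar\mu_i$ are linear smoothers with $O(n)$ weights of size $O(1/n)$, determined by the covariates and supported within $h$ of $x_i$. Their weights sum to $1$ and $1-O(\rho/M)$, respectively. Uniform continuity of $\mu$, Hoeffding's inequality and Borel–Cantelli give $\max_i|E_{II}\bar\mu_i-\mu_i|\to0$ almost surely. The second-stage variance of $\bar\mu_i$ is $O(1/n)$. The first term therefore has second moment $o(M)$.
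- The second term is a quadratic polynomial. It has constant coefficient $O(M/n)$ and $O(Mn)$ other coefficients of size $O(1/n)$. Its second moment is $O(h^{-2})$.
- The entries of $\hat{\mathbf A}_i-\mathbf A_i$ and $\mathbf g_i$ are linear polynomials of norm $O(n^{-1/2})$. Each summand of the third term has second moment $O(n^{-2})$, so the sum has second moment $O(h^{-2})$.
- The last term has second moment $O(1/h)$, by (a) with $d=2$.

Since $h^{-2}=o(M)$, we obtain $E_pY^2=o(M)$.

Finally, $X=\sum_{i\in C}\zeta_i(\hat t_i-\mu_i)+\sum_{i\in C}(\hat t_i-t_i)$, so $E_pX^4\lesssim M^2$ by Lemma 2 and B5. Hence $E_p[X^21_{\mathcal E}]=o(M)$ whenever $\Pr(\mathcal E)\to0$. This applies to the event $\{B\ge1\}$, outside which $R=0$. Now
$$
M\Delta=E_pR^2-2E_p\big[R(X1_{\{B\ge1\}}+Y)\big]+2E_p[XY]+E_pY^2 ,
$$
and (6) follows from $2|ab|\le a^2/2+2b^2$. Also $E_p[(\tilde t_y-t_y)^21_{\mathcal E}]\le3E_pR^2+o(M)$, which gives (7). ∎

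**Proof of Theorem 2.** Let $d=\lfloor r/2\rfloor$ and write $\hat t_j=\mu(x_j)+e_j$. Under the model and the second stage together, the $e_j$ are bounded, centered, uncorrelated and independent of $s$.

By Lemma 3(d), the part of $R$ due to $\mu$ is $O(nB)$, and so has second moment $O(1/h)$. By Lemma 3(c), each $\sum_jw_{ij}e_j$ has variance $\lesssim1+h/\rho$ given $s$. Two such sums are uncorrelated when their centers are more than $2h$ apart. Therefore
$$
E_\xi E_pR^2\lesssim h^{-1}+n^2(1+h/\rho)\,E_pB\lesssim M\Gamma_r+o(M).
$$
The result follows from (6). ∎

For arbitrary designs, we use $|R|\lesssim nB\max|\hat\mu_i|$, where the maximum is over clusters and samples. Under $D_{2d}$ with $d$ even, Lemma 4 gives
$$
-o(1)\le\Delta\lesssim n^{1-d}\max\hat\mu_i^2+o(1). \tag{8}
$$

**Proof of Theorem 3.** For $q=0$ the fits are bounded, and (8) applies with $d=2$.

For $q\ge1$, apply Lemma 3(b) with $g_1=\sqrt h/M$ and $g_l=h$ for $l\ge2$. Since $\tau\gtrsim h/M^2$ and $\mathcal N(h)\lesssim n$,
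$$
\max\hat\mu_i^2\lesssim M^2h\,\mathcal N(g_1)+M^3h^4=n^3\Big\{\frac{\mathcal N(g_1)}{Mh^2}+h\Big\}.
$$
If $h\ge M^{-1/3}$, then $\mathcal N(g_1)\lesssim(\log M)^2=o(Mh^2)$ by (4). Otherwise $g_1\le M^{-7/6}$. The probability that some interval of length $M^{-7/6}$ contains 20 covariate values is $O(M^{20}M^{-19\cdot7/6})=O(M^{-13/6})$. In this case, therefore, $\mathcal N(g_1)\le19$ eventually, almost surely.

Hence $\max\hat\mu_i^2=o(n^3)$, and (8) applies with $d=4$. ∎

**Proof of Theorem 4(a).** Take $g_l=(\tau/M)^{1/(2l+1)}$. Then $Mg_l\ge(M^2\tau)^{1/3}\gtrsim n^{1/3}$. By (4), $\mathcal N(g_l)/\tau\lesssim Mg_l/\tau=g_l^{-2l}$. Lemma 3(b) gives
$$
\max|\hat\mu_i|\lesssim\max_{0\le l\le q}(h/g_l)^l=L_*, \tag{9}
$$
and (8) applies with $d=2$. ∎

### B.4 Lower bounds

We evaluate $\check t$ when a block with center $z$ is exceptional. All fits in this subsection use the true $t_j$. Fix $l\in\{1,\dots,q\}$, and assume the following uniformly over blocks and over $T\in\mathcal T$.

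(i) The set $T$ lies in an interval $[z',z'+g]\subset[z,z+h/\log M]$, and $\vartheta=\tau/(kg^{2l})\asymp1$. The values $z'$ and $g$ may depend on $T$.

(ii) The empirical law of $u_j=(x_j-z')/g$, $j\in T$, converges weakly to a fixed law $F$ with more than $l$ support points.

(iii) With $L=(h/g)^l$, we have $|\hat\mu_i|\lesssim L$ whenever $|x_i-z|\le2h$.

Let $\phi$ be the monic orthogonal polynomial of degree $l$ for $F$, and put $m_T=k^{-1}\sum_{j\in T}\phi(u_j)t_j$.

**Lemma 5** *Under (i)–(iii),*
$$
\check t=\Psi+nL\{\kappa_Tm_T+o(1)\}.
$$
*Here $\Psi$ does not depend on $T$ when the rest of the sample is fixed. The factor $\kappa_T\asymp1$ is determined by $T$ and the covariates. The error is uniform over blocks, samples and bounded totals.*

*Proof.* Put $v_i=(x_i-z)/h$. In $\check t=\sum_{i\in s}t_i/\pi_i-\sum_{i\in C}\zeta_i\hat\mu_i$, let $\Psi$ collect the terms of the first sum outside $T$, and the terms of the second with $|v_i|>1+1/\log M$. None of these depends on $T$. The rest of the first sum is $O(k)=o(n)$.

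Fix a small $\eta>0$. From the rest of the second sum, discard the $2k$ sampled clusters and the clusters with $v_i$ within $\eta$ of $-1$, $1/2$ or $1$. By (iii) and (4), this changes the sum by $O(\eta nL)$. For each remaining $i$ we have $-\zeta_i=1$. In the bounds for these clusters, constants may depend on $\eta$.

The weights in (3) on $T$ equal $a\{1+o(1)\}$, where $a=K(v_i)/\pi\asymp1$. Only $T\cup T_0$ can enter the fit, so $W\lesssim k$. Lemma 3(a) gives
$$
|\boldsymbol\beta|\lesssim g^{-l},\qquad k^{-1}\sum_{j\in T}P(x_j)^2\lesssim1 .
$$
Write $P(z'+gu)=\sum_b\lambda_bu^b$. The first bound yields $\lambda_l=g^l\beta_l+O(h)=O(1)$, and $\lambda_b=O(g^{b-l})$ for $b>l$. The second bound and (ii) then yield $\lambda_b=O(1)$ for $b<l$. Consequently
$$
P(x)=L\Big\{\lambda_l\Big(\frac{x-z}h\Big)^l+o(1)\Big\}\qquad\text{for }|x-z|\le2h. \tag{10}
$$

Suppose $v_i<1/2$. The clusters of $T_0$ have weights $\gtrsim1$, so Lemma 3(a) gives $|P|\lesssim1$ at one of them. That cluster lies at $z-h/2+o(h)$, and $L\to\infty$. By (10), $\lambda_l=o(1)$, and hence $\hat\mu_i=o(L)$.

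Suppose $v_i>1/2$. Now only $T$ enters the fit. In powers of $x-x_i$, the polynomial $\phi((x-z')/g)$ has coefficient vector $g^{-l}\{\mathbf e_{l+1}+O(h)\}$. The normal equation of (3) in this direction reads
$$
\sum_{j\in T}a_j\{t_j-P(x_j)\}\phi(u_j)=\tau g^{-2l}\{\lambda_l+o(1)\}.
$$
Divide by $k$, and use (ii) and the orthogonality of $\phi$. This gives
$$
a\Big(m_T-\lambda_l\int\phi^2dF\Big)=\vartheta\lambda_l+o(1).
$$
Solve for $\lambda_l$, substitute in (10) at $x=x_i$, sum over $i$, and let $\eta\to0$. We obtain the claim with
$$
\kappa_T=\frac1n\sum_{i:\,1/2<v_i<1}\frac{v_i^l\,K(v_i)}{K(v_i)\int\phi^2dF+\pi\vartheta},
$$
which is of order one by (4) and B3. ∎

**Proof of Theorem 1.** Let $L_0=(h/\rho)^{1/2}=h/\sqrt\tau$. For those $M$ with $L_0<n^{1/4}$, we have $\Gamma_r\le n^{-1/2}$ and may use SRS; the claims about $\Delta$ then follow from (6). So assume $\sqrt\tau\le hn^{-1/4}$.

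In each block, divide $[z,z+h/\log M]$ into $\lceil(\log M)^2\rceil$ equal pieces. We claim that, almost surely for large $M$, every piece contains two covariate values whose distance lies in $[\sqrt\tau,3\sqrt\tau]$. If $\sqrt\tau\ge(\log M)^2/M$, this follows from (4).

Otherwise, apply (4) to the first $\lfloor M/2\rfloor$ covariates. The left half of a piece contains $\gtrsim n/(\log M)^5$ of them that are mutually at least $3(\log M)^2/M$ apart. For these points $x$, the intervals $[x+\sqrt\tau,x+3\sqrt\tau]$ are disjoint and lie in the piece. The remaining covariates miss all these intervals with probability at most
$$
\exp\{-cMn\sqrt\tau/(\log M)^5\}.
$$
By B4, $Mn\sqrt\tau\gtrsim Mh^{3/2}\gtrsim M^{1/10}$. A union bound and Borel–Cantelli prove the claim.

Let $\mathcal T$ contain one such pair from each piece, chosen from the covariates alone. The resulting design is noninformative. Apply Lemma 5 with $k=2$ and $l=1$, taking $[z',z'+g]$ to be the interval spanned by the pair. Then $F$ is uniform on $\{0,1\}$ and $\phi(u)=u-1/2$. Condition (iii) follows from Lemma 3(a), because the core contains only four sampled clusters.

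For $T=\{j,j'\}$ with $x_j<x_{j'}$, we have $m_T=(\varepsilon_{j'}-\varepsilon_j)/4+o(1)$. Hence
$$
\check t=\Psi+nL_0\{\kappa_T'(\varepsilon_{j'}-\varepsilon_j)+o(1)\},
$$
where $\kappa_T'\asymp1$ is determined by the covariates.

The pairs are disjoint. Under the model, the variables $\kappa_T'(\varepsilon_{j'}-\varepsilon_j)$ are therefore independent, bounded and centered, with variances $\gtrsim1$. By Hoeffding's inequality, their empirical variance over $\mathcal T$ is $\gtrsim1$ in every block, except on an event of $\xi$-probability $O(Me^{-c(\log M)^2})$. These probabilities are summable.

Outside that event, (5) gives
$$
E_p\big[(\tilde t_y-t_y)^21_{\mathcal E}\big]\gtrsim ML_0^2n^{1-d}=M\Gamma_r .
$$
This bound thus holds almost surely for large $M$, and also in $\xi$-mean. The first assertion follows directly, and the other two follow from (7). ∎

**Proof of Theorem 4(b).** As before, we may assume $L_*\ge n^{1/4}$. Treating finitely many subsequences separately, suppose that the maximum defining $L_*$ is attained at a fixed $l\ge1$. Let $g=(\tau/M)^{1/(2l+1)}$. Then $(h/g)^l=L_*$, $g\le h/\log M$ and $Mg\gtrsim n^{1/3}$. Let $F$ be uniform on $[0,1]$, and take $z'=z$.

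In each block, divide $[z,z+g]$ into $\lfloor Mg/(\log M)^2\rfloor$ equal cells. By B1, there is $c>0$ such that the events $\varepsilon_j\ge c$ and $\varepsilon_j\le-c$ each have probability at least $c$. By (4), Hoeffding's inequality and Borel–Cantelli, every cell eventually contains at least $k_0=\lfloor c'(\log M)^2\rfloor$ clusters of each kind.

Form $T^+$ by taking from each cell $k_0$ clusters of the kind whose sign is that of $\phi$ at the cell's rescaled midpoint, counting zero as positive. Form $T^-$ with the opposite signs, and let $\mathcal T=\{T^+,T^-\}$.

Both sets have size $k\asymp Mg$, so (i) holds. The number of cells tends to infinity, so (ii) holds. Condition (iii) is (9). Since $\int_0^1\phi=0$ and $\mu$ is uniformly continuous,
$$
\pm m_{T^\pm}\ge c\int_0^1|\phi|-o(1).
$$
By Lemma 5, the two values of $\check t$ differ by $\gtrsim nL_*$. The result follows from (5) with $d=2$, and (7). ∎

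**Proof of the corollaries.** Corollary 1 follows from Theorem 3 and from Theorem 1 with $r=7$, for which $\Gamma_7=1/(\delta h)\to\infty$.

In Corollary 2, $\Gamma_4=M^{\gamma-1}/\delta$. Theorems 1 and 2 therefore give part (b), and also the failure in part (a) when $\gamma\ge1$. For $\gamma<1$, Theorem 4 applies, and
$$
\frac{L_*^2}{Mh}\asymp\frac1n+\max_{1\le l\le q}M^{(2l\gamma-1)/(2l+1)}\,h^{4l^2/(2l+1)-1}.
$$
Every exponent of $h$ is positive, so this tends to zero if $\gamma\le1/(2q)$. If $\gamma>1/(2q)$, the term $l=q$ diverges for $h=M^{-a}$ with $a>0$ small enough. ∎
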